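# An Exact and Query-Optimal Quantum-inspired Algorithm for Minimum Conical Hull Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several matrix factorization and latent variable models are learned by finding the anchors of a conical hull. Du, Hsieh, Liu and Tao gave a quantum-inspired algorithm for this task with runtime $\tilde{\mathcal O}(k^6\kappa^{12}\|H\|_F^6/\epsilon^6)$. Here $k$ is the rank and $\kappa$ the condition number, and every anchor must carry probability at least $\epsilon$ in some projection of the data. We show that all rows with this property can be extracted, with their exact conical geometry, using $\tilde{\mathcal O}(k\kappa^2\|H\|_F^2/\epsilon)$ length-square sampling queries. For separable nonnegative matrix factorization this gives the exact anchors in time $\tilde{\mathcal O}(k^2\kappa^2\|H\|_F^2/\epsilon)$, with no gap condition. We also prove that $\Omega(k\kappa^2\|H\|_F^2/\epsilon)$ queries are necessary.

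## 1 Introduction

Zhou, Bilmes and Guestrin [23] reduced parameter estimation in many learning models to one geometric question. Given datasets $X$ and $Y$, which smallest set of rows of $Y$ generates a cone containing every row of $X$? This is the general minimum conical hull problem, and the selected rows are called anchors. The case $X=Y\ge 0$ is separable nonnegative matrix factorization (SNMF). Their divide-and-conquer anchoring scheme (DCA) solves the problem on random projections and lets the projections vote.

Du, Hsieh, Liu and Tao [11] simulated DCA in sublinear time when the input supports length-square sampling. Let $H$ stand for either dataset, scaled so that $\|H\|_2=1$, and put
$$K=\|H\|_F^2/\sigma_{\min}(H)^2=\kappa^2\|H\|_F^2 .$$
Their main theorem [11, Theorem 6] gives the runtime $\tilde{\mathcal O}(k^6\kappa^6K^3/\epsilon^6)$. Their post-selection step needs the probability of each selected row to be separated by $\epsilon$ from its neighbours in the projected distribution. This forces the row to have leverage score at least $\epsilon$ (Section 2.3).

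We keep a lower bound $\tau$ on leverage scores as our hypothesis and determine the query complexity under it. With $\tau=\epsilon$, the results compare as follows.

| Task | Queries | Runtime |
|---|---|---|
| Projected subproblems and voting [11] | at most the runtime | $\tilde{\mathcal O}(k^6\kappa^6K^3/\epsilon^6)$ |
| The same task (Theorem 6) | at most the runtime | $\tilde{\mathcal O}(k^2K/\epsilon^2)$ |
| Exact reduction to $\mathcal O(k/\epsilon)$ points in $\mathbb R^k$ (Theorem 5) | $\tilde{\mathcal O}(kK/\epsilon)$ | $\tilde{\mathcal O}(kK/\epsilon+k^2K)$ |
| Exact anchors in SNMF (Theorem 5) | $\tilde{\mathcal O}(kK/\epsilon)$ | $\tilde{\mathcal O}(kK/\epsilon+k^2K+k^3/\epsilon)$ |
| Lower bound, already for SNMF (Theorem 9) | $\Omega(kK/\epsilon)$ | $\Omega(kK/\epsilon)$ |

For arbitrary $X\neq Y$ the reduced instance determines an exact solution without further queries. Finding that solution is NP-hard, however, even under the separability condition of [11] (Proposition 10).

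There are two new ingredients. The first is a test that reads $\mathcal O(k)$ entries of a column and detects that it lies outside the span of the columns found so far. The detection probability is at least a constant times the relative squared distance to that span. This yields an exact column basis with $\tilde{\mathcal O}(kK)$ queries, whereas the usual sample of rows and columns has about $K^2$ entries. The second is a family of instances in which one anchor hides among $\Theta(K/\tau)$ rows, and ruling out a typical row costs $\Omega(k)$ queries even with sampling. Together they fix the classical baseline for quantum anchoring algorithms such as [12].

**Related Work.** Three lines of research are relevant.

1. The closest results are [11] and the independent SNMF algorithm of Chen et al. [6]. The latter has runtime $\mathrm{poly}(k,\kappa,\log(nm))$ and also uses a probability gap. We know of no later improvement for this problem.
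2. General dequantization methods have improved considerably since Tang's work [20]; see [2, 7, 8, 19]. Their costs are quartic or higher in the Frobenius norm. For example, regression costs $\tilde{\mathcal O}(\kappa^2K^2/\epsilon^4)$ in [7]. Mande and Shao [17] proved quadratic lower bounds, and Chakrabarti et al. [5] showed that the fourth power is necessary for well-conditioned linear systems. These works do not treat anchors. Our $kK$ is of order $K^2$ when $\kappa=\mathcal O(1)$, and it can be smaller by a factor of order $\kappa^2$.
3. We borrow several ideas. Drawing columns through sampled rows is from [13], and the view of length-square sampling as leverage sampling is from [7]. Exact skeletons from sampled rows and columns are studied in [15], and dimension reduction that preserves anchors is used in [4]. Krishnamurthy and Singh [16] grow a column space by testing a few entries per column, assuming incoherence. Our test replaces that assumption by sampling access, and imitates the adaptive sampling of [9] without computing residual norms. Our lower bound adapts the planted-cluster arguments of [3, 18] to length-square sampling.

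Section 2 sets up the problem, and Section 3 gives the algorithm and its complexity. Sections 4 and 5 treat correctness and optimality, and Section 6 concludes. The proofs are in the supplementary material.

## 2 Problem Setup

### 2.1 Notations

Write $[n]=\{1,\dots,n\}$. For a nonzero matrix $H\in\mathbb R^{n\times m}$, the symbols $H(i,:)$, $H(:,j)$ and $H(\mathcal I,\mathcal J)$ denote a row, a column and a submatrix, and $H_{\mathcal A}=H(\mathcal A,:)$. The smallest nonzero singular value is $\sigma_{\min}(H)$, and
$$K(H)=\|H\|_F^2/\sigma_{\min}(H)^2\ge\operatorname{rank}(H).$$
We set $\mathcal P_v(i)=v(i)^2/\|v\|^2$ for a nonzero vector $v$, and $\mathcal P_H(i)=\|H(i,:)\|^2/\|H\|_F^2$. A set $\mathcal J$ is a *column basis* if the columns it indexes form a basis of the column space $\operatorname{col}(H)$.

Let $H=U\Sigma V^\top$ be a compact singular value decomposition. The *leverage score* $\ell_i(H)=\|U(i,:)\|^2$ depends only on $\operatorname{col}(H)$. It satisfies
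$$\sum_i\ell_i(H)=\operatorname{rank}(H),\qquad v(i)^2\le\ell_i(H)\|v\|^2\quad(v\in\operatorname{col}(H)),\qquad \ell_i(H)\le K(H)\,\mathcal P_H(i).\tag{1}$$
The second relation is Cauchy–Schwarz. The third follows from $\|H(i,:)\|=\|U(i,:)\Sigma\|\ge\sigma_{\min}(H)\|U(i,:)\|$.

The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in the dimensions, in $K$, and in the inverses of the accuracy and failure parameters.

### 2.2 General minimum conical hull problem

Let $\operatorname{cone}(H)$ be the set of nonnegative combinations of the rows of $H$. A cone is *pointed* if it contains no line.

**Definition 1** ([23]). Let $X\in\mathbb R^{n_X\times m}$ and $Y\in\mathbb R^{n_Y\times m}$ be nonzero, with $\operatorname{cone}(X)\subseteq\operatorname{cone}(Y)$. A set $\mathcal A\subseteq[n_Y]$ is *feasible* if $\operatorname{cone}(X)\subseteq\operatorname{cone}(Y_{\mathcal A})$. The problem $\mathrm{MCH}(Y,X)$ asks for a feasible set of minimum size.

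The *general separability condition* of [11] says that $X=FY_{\mathcal A}$ for a nonnegative $F$ of rank $|\mathcal A|$. It implies $\operatorname{cone}(X)\subseteq\operatorname{cone}(Y)$.

### 2.3 Divide-and-conquer anchoring and heavy rows

In the form used in [11], DCA takes $p=\mathcal O(k\log k)$ unit vectors $B_t$, forms $X_t=XB_t$ and $Y_t=YB_t$, and votes among the indices
$$\mathcal A_t=\arg\min_i\Big(Y_t(i)-\max_jX_t(j)\Big)_+ ,\tag{2}$$
where $(x)_+=x$ for $x\ge0$ and $(x)_+=\infty$ otherwise.

The algorithm of [11] replaces $X_t,Y_t$ by approximations $\hat X_t\in\operatorname{col}(X)$ and $\hat Y_t\in\operatorname{col}(Y)$, and selects the two indices by sampling. Its guarantee [11, Theorem 10] assumes that each selected index has probability more than $\epsilon$ above the next one in sorted order. By (1), both selected rows then have leverage score greater than $\epsilon$. This motivates our hypothesis.

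**Definition 2.** The set of *$\tau$-heavy* rows of $H$ is $\mathcal L_\tau(H)=\{i:\ell_i(H)\ge\tau\}$. An instance is *$\tau$-visible* if

1. the $\tau$-heavy rows of $X$ generate $\operatorname{cone}(X)$, and
2. some optimal solution $\mathcal A^*$ is contained in $\mathcal L_\tau(Y)$.

When $X=Y$ the second condition implies the first. In that case, every instance whose anchors are found under the post-selection hypothesis of [11] is $\epsilon$-visible. For $X\ne Y$ the first condition is an extra requirement, which we use to guarantee exact optimality. Theorem 6 does not need it.

### 2.4 Reformulation as a small problem

**Definition 3.** A *$\tau$-core* consists of a column basis $\mathcal J$ of $Y$, sets $\mathcal S_H$ with
$$\mathcal L_\tau(H)\subseteq\mathcal S_H\subseteq\mathcal L_{\tau/16}(H)\qquad(H\in\{X,Y\}),$$
and the explicit matrices $X(\mathcal S_X,\mathcal J)$ and $Y(\mathcal S_Y,\mathcal J)$. The *core problem* is $\mathrm{MCH}(Y(\mathcal S_Y,\mathcal J),X(\mathcal S_X,\mathcal J))$.

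If both ranks are at most $k$, then by (1) these matrices have at most $16k/\tau$ rows and at most $k$ columns.

## 3 Main Algorithm

### 3.1 Length-square sampling operations

We use the access model of [11, Definition 3].

**Definition 4.** A *query* to $H$ does one of the following: it reads an entry, reads a row norm, reads $\|H\|_F$, draws a row index from $\mathcal P_H$, or draws a column index from $\mathcal P_{H(i,:)}$ for a chosen nonzero row $i$.

Each query takes polylogarithmic time in the usual tree data structure. As in [11], the input has exactly low rank. Runtime counts exact operations on real numbers, including comparisons and uniform or Gaussian draws. The algorithm is given an upper bound $k$ on the ranks and an upper bound $K$ on $K(X)$ and $K(Y)$. We may assume $k\le K$.

### 3.2 The implementation of the algorithm

*Preprocessing step.* We sample rows to define a matrix $R$, which is never read in full. We then enlarge an invertible submatrix $R(\mathcal I,\mathcal J)$ by searching for nonzero entries of the residual
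$$E=R-R(:,\mathcal J)\,R(\mathcal I,\mathcal J)^{-1}R(\mathcal I,:),\tag{3}$$
where $E=R$ if $\mathcal J$ is empty.

> **Algorithm 1: exact column basis.** Input: $H,k,K$ and $\eta\in(0,1/4)$.
>
> 1. Put $s=\lceil 8K\ln(2k/\eta)\rceil$. Draw $i_1,\dots,i_s$ independently from $\mathcal P_H$, and define $R(a,:)=H(i_a,:)/\sqrt{s\mathcal P_H(i_a)}$. Set $\mathcal I=\mathcal J=\emptyset$.
> 2. Perform the following trial $\lceil 6K\ln(k/\eta)\rceil$ times, with $q=|\mathcal J|$.
>    - Draw $a_0\in[s]$ uniformly, and then draw $j$ from $\mathcal P_{R(a_0,:)}$.
>    - Draw $a_1,\dots,a_q\in[s]$ independently, choosing $a$ with probability $\ell_a(R(:,\mathcal J))/q$.
>    - If $E(a,j)\neq0$ for some $a\in\{a_0,\dots,a_q\}$, append one such $a$ to $\mathcal I$, append $j$ to $\mathcal J$, and read $R(:,j)$.
> 3. Return $\mathcal I$, $\mathcal J$, and the square factor $T$ of a thin QR decomposition $R(:,\mathcal J)=QT$.

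*Divide step.* We sample candidate rows and examine each one separately, reading only its coordinates in $\mathcal J$. A Gaussian projection estimates its leverage score, as in [10].

*Conquer step.* We solve the core problem. This step makes no queries.

> **Algorithm 2: exact anchoring.** Input: $X,Y,k,K,\tau,\delta$. Put $\eta=\delta/8$, and run steps 1–3 for $H=X$ and for $H=Y$.
>
> 1. Run Algorithm 1 to obtain $\mathcal J_H$ and $T$.
> 2. Draw $N=\lceil (K/\tau)\ln(k/(\tau\eta))\rceil$ indices from $\mathcal P_H$. Keep as *candidates* the distinct indices with $\mathcal P_H(i)\ge\tau/K$, and read $H(i,\mathcal J_H)$ for each.
> 3. Put $d=\lceil16\ln(2K/(\tau\eta))\rceil$ and draw $G\in\mathbb R^{|\mathcal J_H|\times d}$ with independent $\mathcal N(0,1/d)$ entries. Let $\mathcal S_H$ be the set of candidates with $\|H(i,\mathcal J_H)T^{-1}G\|^2\ge\tau/4$.
> 4. Set $\mathcal J=\mathcal J_Y$ and read $X(\mathcal S_X,\mathcal J)$.
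> 5. Return an optimal solution of the core problem.

### 3.3 Computation complexity of the algorithm

**Theorem 5 (Main theorem).** Let $X,Y$ be as in Definition 1, with ranks at most $k$ and $K(X),K(Y)\le K$. Let $\tau\in(0,1]$ and $\delta\in(0,1/2)$. Algorithm 2 makes
$$\mathcal O\Big(\frac{kK}{\tau}+kK\log\frac k\delta+\frac K\tau\log\frac{k}{\tau\delta}\Big)$$
queries. Steps 1–4 take time $\tilde{\mathcal O}(kK/\tau+k^2K)$ and produce a $\tau$-core with probability at least $1-\delta$. If they do, and the instance is $\tau$-visible, then the following hold.

- **(a)** Every optimal solution of the core problem is an optimal solution of $\mathrm{MCH}(Y,X)$.
- **(b)** Suppose that $\operatorname{cone}(X)$ is pointed and equals $\operatorname{cone}(Y_{\mathcal A^*})$; the equality is automatic for $X=Y$. Then step 5 needs at most $16k/\tau$ linear feasibility tests of size at most $k\times 16k/\tau$, and $\mathrm{poly}(k/\tau)$ further operations.
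- **(c)** If in addition $X\ge0$ and $|\mathcal A^*|=\operatorname{rank}(X)$, then step 5 takes $\mathcal O(k^3/\tau)$ operations. The total runtime is
$$\tilde{\mathcal O}\big(kK/\tau+k^2K+k^3/\tau\big)\le\tilde{\mathcal O}(k^2K/\tau).$$

**Remark.** For $X=Y$ in case (c), it is enough that step 2 finds the at most $k$ rows of $\mathcal A^*$. We may therefore take $N=\lceil(K/\tau)\ln(k/\eta)\rceil$. For constant $\delta$, the number of queries becomes
$$\mathcal O\big(kK(1/\tau+\log k)\big).\tag{4}$$

The next theorem performs the computation of [11] for arbitrary $X$, $Y$ and prescribed projections. It does not assume visibility.

**Theorem 6.** In the setting of Theorem 5, let $\|X\|_2=\|Y\|_2=1$, $\Phi=\max\{\|X\|_F^2,\|Y\|_F^2\}$ and $\epsilon\in(0,1]$. Let $B_1,\dots,B_p$ be unit vectors whose entries can be queried, with $p=\tilde{\mathcal O}(k)$. In time
$$\tilde{\mathcal O}\big(kK/\tau+k^2K+k^3/\tau+k^2\Phi/\epsilon^2\big)$$
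one obtains, with probability at least $1-\delta$, the following for all $t\in[p]$ and $H\in\{X,Y\}$:

1. a description of a vector $\hat H_t\in\operatorname{col}(H)$ with $\|\hat H_t-HB_t\|\le\epsilon$;
2. if $\hat H_t\neq0$, a list containing every $i$ with $\mathcal P_{\hat H_t}(i)\ge\tau$, together with the exact values $\hat H_t(i)$;
3. if $\hat H_t\neq0$, an exact sampler for $\mathcal P_{\hat H_t}$ with expected time $\tilde{\mathcal O}(kK)$ per sample.

Since $\Phi\le K$, the runtime for $\tau=\epsilon$ is $\tilde{\mathcal O}(k^2K/\epsilon^2)$. Suppose that the two indices selected by (2) for $\hat X_t,\hat Y_t$ have probability at least $\tau$. They then occur in the lists, so direct comparison solves the subproblem. No gap and no rescaling factor are needed.

## 4 Correctness of the Algorithm

The main difficulty is in Algorithm 1. A column may differ from its prediction in (3) only at entries that are tiny or zero, and length-square sampling misses such entries. The next lemma shows that, if the column is far from the current span, such entries must carry large leverage in that span.

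**Lemma 7.** Let $\mathcal V\subseteq\mathbb R^s$ be a subspace with leverage scores $\lambda_1,\dots,\lambda_s$. Let $h\in\mathbb R^s$, $y\in\mathcal V$ and $\Omega=\{a:h(a)\ne y(a)\}$. Then
$$\operatorname{dist}(h,\mathcal V)^2\le2\sum_{a\in\Omega}\big(h(a)^2+\lambda_a\|h\|^2\big).$$

The two terms correspond to the two kinds of rows inspected in a trial. They lead to the following guarantee.

**Theorem 8.** Let $\operatorname{rank}(H)\le k\le K$ and $K(H)\le K$. Algorithm 1 makes $\mathcal O(kK\log(k/\eta))$ queries and takes time $\tilde{\mathcal O}(k^2K)$. With probability at least $1-2\eta$, the set $\mathcal J$ is a column basis of both $R$ and $H$, and
$$\tfrac12\|Hb\|^2\le\|Rb\|^2\le2\|Hb\|^2\qquad\text{for all }b\in\mathbb R^m.\tag{5}$$

Restriction to a column basis is injective on the row space, so it preserves conical relations exactly. The constant accuracy in (5) therefore suffices for an exact answer.

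## 5 Optimality of the Algorithm

**Theorem 9.** Let $k\ge2$ be an integer, $K\ge9k$ and $0<\tau\le1/3$. Consider the $\tau$-visible instances $X=Y\ge0$ with $\operatorname{rank}(X)\le k$, $K(X)\le K$ and exactly $\operatorname{rank}(X)$ anchors. A randomized algorithm that solves each of them with probability at least $2/3$ must make more than $kK/(4608\,\tau)$ queries in the worst case.

By (4), the query complexity of this class is $\Theta(kK/\tau)$ when $\tau\le1/\ln k$. For the remaining $\tau$ it is determined within a factor $\mathcal O(\log k)$. The runtime in Theorem 5(c) is optimal up to logarithms when $\tau\le1/k$ and $K\ge k^2$.

For $k=2$ and $K=18$, the hard instances have $n=\Theta(1/\tau)$ rows. Without a hypothesis such as visibility, $\Omega(n)$ queries are thus needed even at constant rank and condition number.

An efficient conquer step also needs some restriction, such as the one in Theorem 5(b).

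**Proposition 10.** Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm solves all $\tau$-visible instances satisfying the general separability condition with bit complexity $\mathrm{poly}(k,K,1/\tau,n_X,n_Y,m)$. This holds even for entries in $\{0,\pm1\}$.

In particular, the polynomial bound of [11] for $X\ne Y$ must be understood as conditional on the success of the DCA vote. Theorem 6 improves it in that sense.

## 6 Conclusion

We have shown that the query complexity of the visible minimum conical hull problem is $\tilde\Theta(kK/\tau)$. For SNMF, the runtime is within a factor $\tilde{\mathcal O}(k)$ of this bound. Two questions remain. Our residual test relies on exact rank and exact arithmetic, and we prove nothing about noisy data. Also, Theorem 9 concerns the operations of Definition 4. If sampling within columns is added, the bound $\Omega(K/\tau)$ survives (Section D.4), but we do not know whether the factor $k$ does.

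## References

[1] S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization – provably. STOC 2012.

[2] A. Bakshi, E. Tang. An improved classical singular value transformation for quantum machine learning. SODA 2024.

[3] M. Bateni, H. Esfandiari, R. Jayaram, V. Mirrokni. Optimal fully dynamic $k$-centers clustering. arXiv:2112.07050.

[4] A. Benson, J. Lee, B. Rajwa, D. Gleich. Scalable methods for nonnegative matrix factorizations of near-separable tall-and-skinny matrices. NIPS 2014.

[5] S. Chakrabarti, D. Herman, J. L. Kim, G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.

[6] Z. Chen, Y. Li, X. Sun, P. Yuan, J. Zhang. A quantum-inspired classical algorithm for separable non-negative matrix factorization. arXiv:1907.05568.

[7] N. Chepurko, K. Clarkson, L. Horesh, H. Lin, D. Woodruff. Quantum-inspired algorithms from randomized numerical linear algebra. arXiv:2011.04125.

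[8] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. arXiv:1910.06151.

[9] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing 2, 2006.

[10] P. Drineas, M. Magdon-Ismail, M. Mahoney, D. Woodruff. Fast approximation of matrix coherence and statistical leverage. arXiv:1109.3843.

[11] Y. Du, M.-H. Hsieh, T. Liu, D. Tao. A quantum-inspired algorithm for general minimum conical hull problems. arXiv:1907.06814.

[12] Y. Du, T. Liu, Y. Li, R. Duan, D. Tao. Quantum divide-and-conquer anchoring for separable non-negative matrix factorization. arXiv:1802.07828.

[13] A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. J. ACM 51, 2004.

[14] N. Gillis, S. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. IEEE TPAMI 36, 2014.

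[15] K. Hamm, L. Huang. Stability of sampling for CUR decompositions. arXiv:2001.02774.

[16] A. Krishnamurthy, A. Singh. Low-rank matrix and tensor completion via adaptive sampling. arXiv:1304.4672.

[17] N. Mande, C. Shao. Lower bounds for quantum-inspired classical algorithms via communication complexity. arXiv:2402.15686.

[18] A. Mazumdar, B. Saha. Clustering via crowdsourcing. arXiv:1604.01839.

[19] C. Shao, A. Montanaro. Faster quantum-inspired algorithms for solving linear systems. arXiv:2103.10309.

[20] E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.

[22] S. Vavasis. On the complexity of nonnegative matrix factorization. SIAM J. Optim. 20, 2009.

[23] T. Zhou, J. Bilmes, C. Guestrin. Divide-and-conquer learning by anchoring a conical hull. arXiv:1406.5752.

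# Supplementary Material

Section A proves Lemma 7 and Theorem 8, on which both upper bounds rest. Sections B and C prove Theorems 5 and 6. Sections D and E prove Theorem 9 and Proposition 10.

## A The Exact Column Basis (Proofs of Lemma 7 and Theorem 8)

### A.1 Proof of Lemma 7

Let $z$ agree with $h$, and hence with $y$, outside $\Omega$, and let $z$ vanish on $\Omega$. Then $\|h-z\|^2=\sum_{a\in\Omega}h(a)^2$.

If $y=0$, then $z=0\in\mathcal V$. Otherwise $\langle z,y\rangle=\|z\|^2$, and projecting $z$ onto the line through $y$ gives
$$\operatorname{dist}(z,\mathcal V)^2\le\|z\|^2-\frac{\|z\|^4}{\|y\|^2}=\|z\|^2\,\frac{\sum_{a\in\Omega}y(a)^2}{\|y\|^2}\le\|h\|^2\sum_{a\in\Omega}\lambda_a .$$
The last step uses (1) and $\|z\|\le\|h\|$. The lemma now follows from $\operatorname{dist}(h,\mathcal V)^2\le2\|h-z\|^2+2\operatorname{dist}(z,\mathcal V)^2$. ∎

### A.2 Proof of Theorem 8

We use the following case of the matrix Chernoff bound.

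**Lemma 11** ([21, Theorem 1.1]). Let $Z_a$ be independent positive semidefinite $r\times r$ matrices with $\|Z_a\|_2\le\mu$ and $\sum_a\mathbb EZ_a=I$. Then
$$\Pr\Big[\lambda_{\min}\Big(\sum_aZ_a\Big)\le\tfrac12\Big]\le r(2/e)^{1/(2\mu)},\qquad \Pr\Big[\lambda_{\max}\Big(\sum_aZ_a\Big)\ge2\Big]\le r(e/4)^{1/\mu}.$$
Both bounds are at most $re^{-1/(8\mu)}$.

*The row sample.* Let $r=\operatorname{rank}(H)$ and $Z_a=U(i_a,:)^\top U(i_a,:)/(s\mathcal P_H(i_a))$. The expectations sum to $I$, and $\|Z_a\|_2\le K/s$ by (1). For $w=\Sigma V^\top b$ we have $\|w\|=\|Hb\|$ and $\|Rb\|^2=w^\top(\sum_aZ_a)w$. Hence (5) fails with probability at most $2ke^{-s/(8K)}\le\eta$.

Fix an $R$ satisfying (5). It has the same kernel and rank as $H$, and $\sigma_{\min}(R)^2\ge\sigma_{\min}(H)^2/2$. Each of its rows has squared norm $\|H\|_F^2/s$, so $\|R\|_F=\|H\|_F$.

*One trial.* Call a trial successful if it enlarges $\mathcal J$. Appending $(a,j)$ multiplies $\det R(\mathcal I,\mathcal J)$ by $E(a,j)\neq0$. Thus $R(\mathcal I,\mathcal J)$ stays invertible and $q\le r$. This also holds on runs where (5) fails.

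Condition on the state before a trial. Let $\mathcal V=\operatorname{col}(R(:,\mathcal J))$, with leverage scores $\lambda_a$. The pair $(a_0,j)$ has probability $R(a_0,j)^2/\|R\|_F^2$. So $j$ has probability $\|R(:,j)\|^2/\|R\|_F^2$, and given $j$, the index $a_0$ follows $\mathcal P_h$ with $h=R(:,j)$.

Let $\Omega$ be the support of $E(:,j)$, and put
$$\alpha=\sum_{a\in\Omega}\mathcal P_h(a),\qquad\beta=\sum_{a\in\Omega}\lambda_a,\qquad\rho=\operatorname{dist}(h,\mathcal V)^2/\|h\|^2\in[0,1].$$
Lemma 7 with $y=h-E(:,j)\in\mathcal V$ gives $\alpha+\beta\ge\rho/2$. Given $j$, the trial fails with probability
$$(1-\alpha)(1-\beta/q)^q\le e^{-\alpha-\beta}\le e^{-\rho/2}\le1-\rho/3 .$$
For $q=0$ the second factor is absent and $\beta=0$. Averaging over $j$, the success probability is at least
$$\frac{\sum_j\operatorname{dist}(R(:,j),\mathcal V)^2}{3\|R\|_F^2}\ge\frac{(r-q)\,\sigma_{\min}(R)^2}{3\|H\|_F^2}\ge\frac{r-q}{6K}.$$
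The first inequality is the Eckart–Young theorem, since $\dim\mathcal V=q$.

*All trials.* Each trial multiplies $\mathbb E[r-q]$ by at most $1-1/(6K)$. After the last trial, $\mathbb E[r-q]\le ke^{-\ln(k/\eta)}=\eta$. Hence $q=r$ with probability at least $1-\eta$. In that case $\mathcal J$ is a column basis of $R$. It is also one of $H$, because the two matrices have the same kernel.

*Complexity.* Step 1 uses $\mathcal O(s)$ queries. Afterwards, reading an entry of $R$ or sampling within one of its rows costs one query. We store $W=R(:,\mathcal J)R(\mathcal I,\mathcal J)^{-1}$, the factors $Q$ and $T$, and the prefix sums of the scores $\lambda_a=\|Q(a,:)\|^2$.

A trial reads $R(\mathcal I,j)$ and $q+1$ further entries, and evaluates $E(a,j)=R(a,j)-W(a,:)R(\mathcal I,j)$ at $q+1$ rows. This takes $\mathcal O(k)$ queries and $\tilde{\mathcal O}(k^2)$ time.

A success reads $s$ more entries and computes $e=E(:,j)$. The new $W$ is
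$$\big[\,W-eW(a,:)/e(a),\ \ e/e(a)\,\big],$$
since this matrix has the required column space and equals the identity on the new $\mathcal I$. One Gram–Schmidt step updates $Q$ and $T$. These updates take $\mathcal O(sk)$ operations, and there are at most $k$ successes. The totals are $\mathcal O(sk)$ queries and $\tilde{\mathcal O}(sk^2)$ time. ∎

## B The Complexity of the Algorithm (Proof of Theorem 5)

### B.1 Construction of the core

Fix $H\in\{X,Y\}$ and assume the conclusions of Theorem 8. By (1), there are at most $k/\tau$ heavy rows, and each has $\mathcal P_H(i)\ge\tau/K$. A given heavy row is missed in step 2 with probability at most $e^{-N\tau/K}\le\tau\eta/k$. So all heavy rows are candidates, except with probability $\eta$. There are never more than $K/\tau$ candidates.

Put $C=H(:,\mathcal J_H)$. Since $\mathcal J_H$ is a column basis, $\ell_i(H)=C(i,:)(C^\top C)^{-1}C(i,:)^\top$. By (5), $\frac12C^\top C\preceq T^\top T\preceq2C^\top C$. Therefore
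$$\tfrac12\ell_i(H)\le\|C(i,:)T^{-1}\|^2\le2\ell_i(H).$$

For a fixed row vector $x\ne0$, the ratio $\|xG\|^2/\|x\|^2$ is distributed as $\chi_d^2/d$. The Chernoff bound for its tail beyond $\theta$ is $(\theta e^{1-\theta})^{d/2}$. Taking $\theta=1/2$ and $\theta=2$ shows that the ratio leaves $[1/2,2]$ with probability at most $2e^{-d/16}\le\tau\eta/K$.

Thus, except with probability $\eta$, the score of every candidate in step 3 lies in $[\ell_i(H)/4,\,4\ell_i(H)]$. This gives $\mathcal L_\tau(H)\subseteq\mathcal S_H\subseteq\mathcal L_{\tau/16}(H)$. The total failure probability for the two matrices is at most $8\eta=\delta$.

Steps 2–4 use $\mathcal O(N+kK/\tau)$ queries. Forming $T^{-1}G$ takes $\mathcal O(k^2d)$ operations, and each score then takes $\mathcal O(kd)$. Adding the costs in Theorem 8 gives the stated bounds.

### B.2 Solution of the core problem

*Part (a).* The linear map $x\mapsto x(\mathcal J)$ sends the row space of $Y$ onto that of $Y(:,\mathcal J)$. These spaces have the same dimension, so the map is an isomorphism. The rows of $X$ lie in the row space of $Y$. Consequently, for $\mathcal A\subseteq\mathcal S_Y$,
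$$\operatorname{cone}(X(\mathcal S_X,\mathcal J))\subseteq\operatorname{cone}(Y(\mathcal A,\mathcal J))\iff\operatorname{cone}(X_{\mathcal S_X})\subseteq\operatorname{cone}(Y_{\mathcal A}).$$
Visibility gives $\operatorname{cone}(X_{\mathcal S_X})=\operatorname{cone}(X)$. So a subset of $\mathcal S_Y$ is feasible for the core exactly when it is feasible for the original problem. Since $\mathcal A^*\subseteq\mathcal S_Y$, the two optima agree.

*Part (b).* We work in the coordinates $\mathcal J$, which preserve pointedness and extreme rays. A pointed finitely generated cone is generated by its extreme rays, and every generating set has a vector on each of them.

As in [1], scan the rows of $X(\mathcal S_X,\mathcal J)$ and delete a row whenever it lies in the cone of the other remaining rows. Each test is a linear feasibility problem. The survivors form an irredundant generating set, so there is exactly one on each extreme ray.

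The rows in $\mathcal A^*\subseteq\mathcal S_Y$ generate the same cone. Hence each extreme ray contains a row of $Y(\mathcal S_Y,\mathcal J)$, and $|\mathcal A^*|$ is at least the number of extreme rays. Choosing one such row per ray gives an optimal solution. Testing for positive proportionality costs $\mathcal O(k^2/\tau)$ operations per ray.

*Part (c).* Now the cone has $r=\operatorname{rank}(X)$ linearly independent generators, and we find them by successive projection [14]. The rows of $X(\mathcal S_X,\mathcal J)$ are nonnegative. They are nonzero, by their positive leverage and the injectivity above. Scale each to have coordinate sum one. Every row is then a convex combination of the $r$ scaled generators, all of which occur as rows.

Repeatedly select a row of largest norm and project all rows onto its orthogonal complement, until all rows vanish. Suppose the first $q<r$ selections were distinct generators. The images of the other $r-q$ generators are linearly independent, hence distinct and nonzero. Every current row is a convex combination of these images and $0$. By strict convexity of the squared norm, a row of largest norm puts all its weight on one remaining generator.

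By induction, $r$ rounds find all the generators. Each round costs $\mathcal O(k^2/\tau)$, and the matching from part (b) costs $\mathcal O(k^3/\tau)$ in total. ∎

## C The Projected Subproblems (Proof of Theorem 6)

Run steps 1–4 of Algorithm 2 with failure probability $\delta/2$, and assume that the events of Section B.1 hold. Fix $H$, and write $R,\mathcal I,\mathcal J,T$ for the objects of Algorithm 1. We apply importance sampling and rejection sampling, as in [20], in the exact coordinates given by $\mathcal J$.

*Approximating the projections.* Put $c_j=R(\mathcal I,\mathcal J)^{-1}R(\mathcal I,j)$. Since $\mathcal J$ is a column basis, $R(:,j)=R(:,\mathcal J)c_j$. Equality of the kernels gives $H(:,j)=H(:,\mathcal J)c_j$. Hence
$$HB_t=H(:,\mathcal J)z_t^*,\qquad z_t^*=\sum_jB_t(j)c_j .$$

Draw $j$ as in a trial of Algorithm 1. Its probability is $\pi_j=\|Tc_j\|^2/\|H\|_F^2$, and both $Tc_j$ and $\pi_j$ can be computed in time $\tilde{\mathcal O}(k^2)$. The random vector $B_t(j)Tc_j/\pi_j$ has mean $Tz_t^*$, because $\pi_j=0$ implies $c_j=0$. Its expected squared norm is at most $\|H\|_F^2\|B_t\|^2\le\Phi$.

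Let $\gamma=\epsilon/\sqrt{18}$. By Markov's inequality, the average of $\lceil72\Phi/\epsilon^2\rceil$ independent copies is within $\gamma$ of $Tz_t^*$ with probability at least $3/4$. Form $\lceil 8\ln(4p/\delta)\rceil$ independent averages. By Hoeffding's inequality, more than half are within $\gamma$ of $Tz_t^*$, except with probability $\delta/(4p)$.

Among the averages, choose the center of a smallest ball that contains more than half of them. Its radius is at most $2\gamma$, and it contains an average within $\gamma$ of $Tz_t^*$. Write the chosen center as $Tz_t$ and set $\hat H_t=H(:,\mathcal J)z_t$. By (5),
$$\|\hat H_t-HB_t\|\le\sqrt2\,\|T(z_t-z_t^*)\|\le3\sqrt2\,\gamma=\epsilon .$$

A union bound over $t$ and $H$ adds failure probability $\delta/2$. The same sampled columns serve every $t$, so this stage takes time $\tilde{\mathcal O}((k^2+pk)\Phi/\epsilon^2+pk^2)$.

*Listing the heavy entries.* By (1), $\mathcal P_{\hat H_t}(i)\ge\tau$ implies $i\in\mathcal L_\tau(H)\subseteq\mathcal S_H$. Evaluating $H(i,\mathcal J)z_t$ for all $i\in\mathcal S_H$ and all $t$ takes $\mathcal O(pk^2/\tau)$ operations.

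*Sampling.* Draw $i$ from $\mathcal P_H$ and accept it with probability
$$\frac{\hat H_t(i)^2}{2K\,\mathcal P_H(i)\,\|Tz_t\|^2},$$
which is at most one by (1) and (5). An accepted index follows $\mathcal P_{\hat H_t}$. Each attempt takes time $\tilde{\mathcal O}(k)$ and succeeds with probability $\|\hat H_t\|^2/(2K\|Tz_t\|^2)\ge1/(4K)$. ∎

## D The Query Lower Bound (Proof of Theorem 9)

### D.1 The hard instances

Put
$$g=\lfloor k/2\rfloor,\quad n_0=\lfloor K/(10\tau)\rfloor\ge5,\quad w=3/\tau\ge9,\quad L=\lfloor n_0g/128\rfloor,\quad M=100(L+1)^2 .$$

We first define a matrix $H_0$ with $2g$ columns, called *types*, grouped into $g$ blocks of two. Every row is supported on one block.

- Each block has two *fixed rows*, with values $\sqrt w\,(1,0)$ and $\sqrt w\,(1,1)$.
- There are $n_0$ further rows, called *items*. Item $i$ lies in block $b_i$, where the labels $b_i\in[g]$ are independent and uniform.
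- One item $u$, chosen uniformly and independently of the labels, has values $(1,2)$. The other items have values $(2,1)$.

The input $X=Y=H$ is obtained by taking $M$ copies of each column of $H_0$ and arranging the $2gM$ columns in uniformly random order. This does not change the rank, the leverage scores, the value $K(\cdot)$ or the feasible sets.

The rank is $2g$. In a block other than $b_u$, the extreme rays are those of $(1,0)$ and $(1,1)$. In block $b_u$ they are those of $(1,0)$ and $(1,2)$. Each extreme ray contains exactly one row. So the optimal solution is unique, it has $2g$ rows, and its only item is $u$.

The Gram matrix of each block of $H_0$ dominates $w\begin{pmatrix}2&1\\1&1\end{pmatrix}\succeq\frac w3I$. Hence
$$K(H)\le\frac{5n_0+3gw}{w/3}=5n_0\tau+9g\le K .$$

Multiply $H_0$ by the vector that equals $(-1,2)$ on one block and zero elsewhere. The nonzero entries of the product are $\pm\sqrt w$ at the two fixed rows of the block, and $3$ at $u$ if $u$ lies in the block. By (1), each fixed row has leverage at least $w/(2w+9)\ge1/3\ge\tau$, and $u$ has leverage at least $9/(2w+9)\ge3/w=\tau$. Every such instance therefore belongs to the class in the theorem.

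### D.2 A guessing game

A player tries to name $u$ by asking questions of the form "is $b_i=c$?" or "is $b_i=b_{i'}$?" with $i\ne i'$. A positive answer *exposes* the items in the question: the player learns their labels and, for each of them, whether it is $u$.

**Lemma 12.** A player who asks at most $L$ questions names $u$ with probability at most $1/4+1/n_0$.

*Proof.* Fix the player's randomness. Define the *null run* by answering all questions about labels truthfully, but reporting that every exposed item differs from $u$. The null run is independent of $u$, and the true run follows it until $u$ is exposed. So the player wins only if $u$ is exposed in the null run or is its output. It suffices to show that the null run exposes at most $n_0/4$ items in expectation.

At most $2L/(g/8)\le n_0/8$ items occur in more than $g/8$ questions.

Next fix an item $i$ and all labels other than $b_i$. Modify the null run by answering "no" to every question involving $i$. The modified run does not depend on $b_i$, and the null run follows it until $i$ is exposed. Its first $\lfloor g/8\rfloor$ questions involving $i$ compare $b_i$ with at most $g/8$ fixed values. Thus, in the null run, $i$ is exposed by one of its first $\lfloor g/8\rfloor$ questions with probability at most $1/8$.

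Adding the two contributions gives $n_0/8+n_0/8$. ∎

### D.3 Simulating the queries

Consider an algorithm that makes at most $L$ queries. Call a column *seen* once it has been named in an entry query or returned by a sample.

*An ideal oracle.* Given the labels and $u$, the ideal oracle assigns types to columns when they are first seen.

- An unseen column named in an entry query receives a uniformly random type.
- A sample within a row returns a uniformly random unseen column. Its type is drawn with probability proportional to the squared entries of that row of $H_0$.

Entries are answered according to the assigned types. Norm queries and samples from $\mathcal P_H$ are answered as in the true oracle.

We compare the two oracles. Condition on the labels, on $u$, on the history, and on the types of the seen columns. For the true oracle, the likelihood of the history depends on the column order only through these types. The remaining types are therefore uniformly arranged on the unseen columns.

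A newly named column thus takes each type with probability at least $(M-L)/(2gM)$. A sample within a row has the same distribution of types as in the ideal oracle. Given its type, it is unseen with probability at least $1-L/M$, and in that case it is uniform among the unseen columns. So each step of the two oracles can be coupled with failure probability at most $L/M$. The whole coupling fails with probability at most $L^2/M\le1/100$.

*The player simulates the ideal oracle.* All items have the same norm, so norm queries and samples from $\mathcal P_H$ need no questions. For a column first named in an entry query, or sampled from a fixed row, the player draws the type explicitly. For a column sampled from item $i$, the player draws $v=2$ with probability $4/5$ and $v=1$ otherwise. The column is recorded as "the type in block $b_i$ at which item $i$ has value $v$". This has the correct distribution whether or not $i=u$.

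An entry query needs no question if it pairs a fixed row with an explicit type, or an item with a column sampled from that same item. In every other case, one question decides whether the row and the column belong to the same block. If they do not, the entry is zero. If they do, the items involved are exposed, and this determines the entry.

The player names an item from the algorithm's output. By Lemma 12, the algorithm succeeds with probability at most $1/4+1/5+1/100<2/3$. A correct algorithm therefore needs at least $L+1>n_0g/128$ queries. Finally, $n_0\ge K/(12\tau)$ and $g\ge k/3$, so $n_0g/128\ge kK/(4608\tau)$. ∎

### D.4 Additional access to columns

Suppose that the queries of Definition 4 are also allowed on $H^\top$, and take $H=H_0$ with $g=1$. All row and column norms are independent of $u$. A sample within a column returns each fixed row with a probability independent of $u$. Conditioned on returning an item, it is within total variation distance $3/n_0$ of uniform.

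Replace these conditional distributions by uniform ones. Then $u$ affects the run only when an entry of row $u$ is read. So $L'$ queries find $u$ with probability at most $3L'/n_0+(L'+1)/n_0$, which forces $L'=\Omega(K/\tau)$.

## E Hardness of the General Conquer Step (Proof of Proposition 10)

We reduce from 3-SAT, as Vavasis [22] did for the continuous intermediate simplex problem. Take a formula with $a$ variables and clauses $C_1,\dots,C_c$. Put $k=a+c$, and let $e_1,\dots,e_a,f_1,\dots,f_c$ be the standard basis of $\mathbb R^k$.

- The rows of $X$ are these $k$ vectors and $z=\sum_ve_v-\sum_hf_h$.
- The rows of $Y$ are the vectors $f_h$ and, for each of the two literals $\xi$ of each variable $v$, the vector $y_\xi=e_v-\sum_{h:\,\xi\in C_h}f_h$.

To generate $e_v$, a feasible set must contain a literal of $v$. It must also contain every $f_h$, because a nonnegative combination with zero $e$-coordinates uses no literal. A feasible set of size $k$ therefore consists of all the $f_h$ and one literal per variable.

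Any set of that form is a basis whose cone contains all $e_v$ and $f_h$. If $\nu_h$ of its literals occur in $C_h$, the unique expansion of $z$ is
$$z=\sum_{\xi\text{ chosen}}y_\xi+\sum_h(\nu_h-1)f_h .$$
So the feasible sets of size $k$ correspond exactly to the satisfying assignments. For a satisfiable formula these sets are optimal. The general separability condition then holds, because $\operatorname{rank}(X)=k$.

It remains to bound the parameters. The matrix $X$ contains the identity, so $\sigma_{\min}(X)\ge1$. The matrix $Y$ contains a $k\times k$ submatrix $\begin{pmatrix}I&-D\\0&I\end{pmatrix}$ whose inverse has entries in $\{0,1\}$, so $\sigma_{\min}(Y)\ge1/k$. Both squared Frobenius norms are at most $4k$, so we may take $K=4k^3$. Every row has norm at least one, and hence leverage at least $\|H(i,:)\|^2/\|H\|_2^2\ge1/(4k)$. Satisfiable formulas thus give $1/(4k)$-visible instances.

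Running the supposed algorithm for its polynomial time bound and checking the resulting assignment would put 3-SAT in RP. ∎
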